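\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\title{\bf A Short Proof of Signal Missing Rate Control\\ for the AdSMR Procedure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the main guarantee for AdSMR, the screening procedure of Jeng, Zhang and Tzeng. The procedure misses a vanishing fraction of the signals, provided that their number is estimated consistently, that not too many noise variables rank ahead of the last signal, and that the smallest noise $p$-values have lower tails at most a constant times those under independence. We prove this theorem in full from one deterministic inequality at the cut-off and a binomial tail bound. The argument also gives a finite-sample bound on the number of missed signals, and it shows that one of the growth restrictions in the theorem is unnecessary.
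\end{abstract}

\section{Introduction}

Genome-wide studies usually measure far more variants than a joint model can accommodate. The variants are therefore ranked by marginal $p$-values, and only the top of the list is analyzed further. A signal discarded at this stage is lost to every later stage, so the rule for cutting the list should come with a guarantee on false negatives.

\citet{JZT} proposed such a rule, the Adaptive Signal Missing Rate (AdSMR) procedure. It starts at the estimated number of signals and moves down the list until a $p$-value falls below the median of a suitable beta distribution. Their main result, Theorem 2.2, states that the fraction of signals missed tends to zero in probability. It assumes a consistent estimate of the number of signals, a bound on the number of noise variables mixed in with the signals, and a tail condition on the ordered noise $p$-values that permits dependence.

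The difficulty is that the cut-off is random and depends on the same data as the estimate. The original proof, which is the only one we know of, first splits into cases according to the amount of noise among the signals. It then distinguishes stopping at a signal from stopping at a noise variable, and relates the various ranks through an index lemma. A monotonicity argument based on skewness reduces the resulting beta probabilities to a single one. That probability is estimated by passing to an $F$ distribution and applying the Wilson--Hilferty normal approximation, a Taylor expansion and Mills' inequality.

In this paper, we show that these steps can be dispensed with. The stopping rule gives a lower bound on the number of selected variables, and Chernoff's bound gives an upper bound on the number of selected noise variables. Both bounds are linear in the last selected $p$-value, and their slopes differ by exactly the error in the estimated number of signals. Subtracting one from the other proves the theorem. No distributional approximation is made, and no result of \citet{JZT} is used.

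Under the same tail condition, the argument yields an explicit bound in finite samples. The bound shows that only underestimation of the number of signals matters, and that the restriction involving the total number of variables can be dropped.

Section \ref{sec:theory} describes the procedure, reviews related work and states the results. Section \ref{sec:conclusion} discusses the scope of the argument. Complete proofs are in the Appendix.

\section{Signal Inclusion Under Dependence}\label{sec:theory}

\subsection{Signal Missing Rate}

There are $m$ variables, of which $s\ge1$ are signals, indexed by $I_1$, and $m_0=m-s$ are noise, indexed by $I_0$. \citet{JZT} model the $p$-values by
\begin{equation}\label{model}
P_j\sim U\cdot 1\{j\in I_0\}+G\cdot 1\{j\in I_1\},\qquad j=1,\ldots,m,
\end{equation}
where $U$ is the uniform distribution function and $G(t)>t$ on $(0,1)$. Rank the variables so that $p_{(1)}\le\cdots\le p_{(m)}$, breaking ties in any way. Let $FP(k)$ count the noise variables among the top $k$, and let $FN(k)$ count the signals outside the top $k$. Since the top $k$ contain $k-FP(k)$ signals,
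\begin{equation}\label{identity}
FN(k)=s-k+FP(k).
\end{equation}
The signal missing rate of a possibly random cut-off $k$, at tolerance $\epsilon>0$, is
\[
SMR^{\epsilon}(k)=P\big(FN(k)/s>\epsilon\big).
\]

Earlier rules for this type of error appear in \citet{Jeng2013}, where ranked $p$-values are compared with low quantiles of beta distributions, and in \citet{Jeng2016}. \citet{CaiSun} control the mean of $FN/s$ instead.

The work closest to our argument came after AdSMR. \citet{JengChen}, \citet{JengHu} and \citet{JHSL} choose the cut-off by estimating $FN/s$ directly. The last two papers start from (\ref{identity}) and replace $s$ and $FP(k)$ by $\hat s$ and $(m-\hat s)p_{(k)}$, where $\hat s$ estimates $s$. These papers analyze other cut-offs, in regression or Gaussian models. We borrow their estimate as a tool for studying AdSMR. The device of bounding the ordered noise $p$-values simultaneously, so that the bound applies at any data-dependent cut-off, is also well established \citep{GW,Meinshausen,BNR}.

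\subsection{Controlling SMR with AdSMR}

Let $\hat s$ take values in $\{0,\ldots,m\}$. It may be computed from the same data as the $p$-values, and it is called consistent if $\hat s/s\to1$ in probability. Let $t_1$ be the number of $p$-values below $\alpha_m/m$, where $\alpha_m\to0$, and let $b_j$ be the median of $Beta(j,m-\hat s-j+1)$. AdSMR selects the top $k^*$ variables, where
\begin{equation}\label{cutoff}
k^*=\begin{cases}
\hat s, & \hat s\le t_1,\\
\hat s+\min\{1\le j\le m-\hat s:\ p_{(\hat s+j)}\le b_j\}, & \hat s>t_1.
\end{cases}
\end{equation}
If the search in the second case exhausts the list, then $k^*=m$.

\citet{JZT} impose two conditions. The first concerns the number $L$ of noise variables ranked ahead of the last signal. For a nonrandom integer $\bar l\le m_0$,
\begin{equation}\label{cond:L}
L\le\bar l\ \text{ almost surely},\qquad 1\ll\bar l\log\bar l\ll\min(s^2,\sqrt{ms}),
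\end{equation}
where $a\ll b$ means $a/b\to0$ as $m\to\infty$. This limits how deeply the signals can be buried in the noise.

The second condition concerns dependence. Write $P^0_{(1)}\le\cdots\le P^0_{(m_0)}$ for the ordered noise $p$-values and $P^1_1,\ldots,P^1_s$ for the signal $p$-values. Let $F_r$ be the distribution function of the $r$th smallest of $m_0$ independent uniform variables, that is, of $Beta(r,m_0-r+1)$. For a constant $c_1\ge1$,
\begin{equation}\label{cond:dep}
P\big(P^0_{(r)}\le u\mid P^1_1,\ldots,P^1_s\big)\le c_1F_r(u),\qquad 1\le r\le\bar l,\quad 0\le u\le1.
\end{equation}
We use only the weaker statement obtained by taking expectations:
\begin{equation}\label{cond:marg}
P\big(P^0_{(r)}\le u\big)\le c_1F_r(u),\qquad 1\le r\le\bar l,\quad 0\le u\le1.
\end{equation}

Our first result holds for each fixed $m$. We write $a_+=\max(a,0)$.

\begin{proposition}\label{prop:finite}
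Suppose that $\alpha_m\le1$ and that (\ref{cond:marg}) holds for an integer $1\le\bar l\le m_0$. Then, for any estimator $\hat s$ and any $x>0$,
\begin{equation}\label{finite}
P\Big(FN(k^*)>(s-\hat s)_++\sqrt{s+\bar l}+x\Big)\le P(L>\bar l)+c_1\bar l\,e^{-x^2/(2\bar l)}.
\end{equation}
\end{proposition}

The three terms that bound $FN(k^*)$ account for the estimator, the critical values and the fluctuation of the noise, respectively. As an illustration, take $s=\bar l=1000$, $c_1=1$ and $x=150$. The probability of missing more than $(s-\hat s)_++195$ signals is then at most $P(L>\bar l)+0.014$, however large $m$ is.

Choosing $x=2\sqrt{\bar l\log\bar l}$ gives the main theorem.

\begin{theorem}[Jeng, Zhang and Tzeng]\label{thm:main}
In model (\ref{model}), suppose that (\ref{cond:L}) and (\ref{cond:dep}) hold and that $\hat s$ is consistent. Then $SMR^{\epsilon}(k^*)\to0$ as $m\to\infty$, for every fixed $\epsilon>0$.
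\end{theorem}

The restriction $\bar l\log\bar l\ll s^2$ now has a direct meaning. With high probability the noise costs at most $2\sqrt{\bar l\log\bar l}$ signals, and the restriction makes this number negligible relative to $s$.

\subsection{AdSMR under weaker conditions}

The proof of Theorem \ref{thm:main} leaves parts of its hypotheses unused. It also permits a tolerance that varies with $m$.

\begin{corollary}\label{cor:weak}
Suppose that $\bar l\to\infty$, that $P(L>\bar l)\to0$, and that (\ref{cond:marg}) holds with a constant $c_1$. If $\epsilon_m>0$ satisfies
\[
\sqrt s+\sqrt{\bar l\log\bar l}\ll\epsilon_ms
\qquad\text{and}\qquad
P(s-\hat s>\epsilon_ms/2)\to0,
\]
then $SMR^{\epsilon_m}(k^*)\to0$.
\end{corollary}

For a fixed tolerance, the corollary removes the restriction $\bar l\log\bar l\ll\sqrt{ms}$, which is the binding one in (\ref{cond:L}) when $s>m^{1/3}$. It allows $\hat s$ to overestimate $s$ by any amount, and it does not need the marginal distributions in (\ref{model}).

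For computation, Algorithm 1 of \citet{JZT} replaces $b_j$ by $j/(m-\hat s)$ and caps $k^*$ at $\lfloor m/2\rfloor$. The only property of the critical values that we use is $(m-\hat s)b_j\le j+\sqrt j$, so all three results hold after the replacement. They also hold with the cap when $s+\bar l\le m/2$, because the last signal has rank $s+L$.

\section{Conclusion and Further Discussion}\label{sec:conclusion}

We have derived the SMR guarantee for AdSMR by comparing two counts at the cut-off. The union bound over the $\bar l$ smallest noise $p$-values is retained from \citet{JZT}. The saving comes from applying it to an event that involves neither the signals, nor $\hat s$, nor the critical values. Once that event is fixed, the rest of the argument is deterministic. It does not matter whether the search stops at a signal or at a noise variable, or how $\hat s$ depends on the data.

Our results concern false negatives for a given estimator. The control of false positives and the consistency of the estimator of \citet{MR} under block dependence, both studied by \citet{JZT}, are separate questions that we have not treated.

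\section*{Appendix}
\setcounter{subsection}{0}
\setcounter{equation}{0}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\renewcommand{\theequation}{A.\arabic{equation}}

The proofs use two classical inequalities, each derived in one line where it is needed. One is the binomial tail bound of \citet{Chernoff}. The other says that a median lies within one standard deviation of the mean \citep{HS}; we follow the derivation of \citet{Mallows}.

\subsection{Proof of Proposition \ref{prop:finite}}

\emph{The noise.} Let $\mathcal E$ be the event that
\[
r\le m_0P^0_{(r)}+x\qquad\text{for all } r=1,\ldots,\bar l.
\]
The $r$th inequality can fail only if $r>x$. For such $r$, put $u=(r-x)/m_0$ and $z=r/(r-x)>1$, and let $X\sim Binomial(m_0,u)$. Since $m_0u(z-1)=x$, Markov's inequality for $z^X$ gives
\[
F_r(u)=P(X\ge r)\le z^{-r}\{1+u(z-1)\}^{m_0}\le(1-x/r)^re^{x}\le e^{-x^2/(2r)},
\]
where the last step uses $\log(1-y)\le-y-y^2/2$ for $0\le y<1$. By (\ref{cond:marg}) and a union bound,
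\[
P(\mathcal E^c)\le c_1\bar l\,e^{-x^2/(2\bar l)}.
\]

It remains to show that $FN(k^*)\le(s-\hat s)_++\sqrt{s+\bar l}+x$ at every outcome in $\mathcal E\cap\{L\le\bar l\}$. Fix such an outcome and write $k=k^*$. The claim is immediate if $FN(k)=0$. It is also immediate if $k=0$, since then $\hat s=0$. We may thus assume that $FN(k)>0$ and $1\le k<m$. Write $p=p_{(k)}$.

\medskip\noindent
\emph{The cut-off.} We claim that
\begin{equation}\label{stop}
k\ge\hat s+(m-\hat s)p-\sqrt k.
\end{equation}
If $\hat s\le t_1$, this holds because $k=\hat s$ and $mp<\alpha_m\le1$. Otherwise $p\le b_j$ with $j=k-\hat s\ge1$. Put $n=m-\hat s$. A variable $B\sim Beta(j,n-j+1)$ has mean $j/(n+1)$ and variance
\[
\frac{j(n-j+1)}{(n+1)^2(n+2)}\le\frac{j}{n^2}.
\]
Its median $b_j$ minimizes $c\mapsto E|B-c|$, so
\[
b_j-EB\le E|B-b_j|\le E|B-EB|\le\sqrt j/n.
\]
Hence $np\le nb_j\le j+\sqrt j\le k-\hat s+\sqrt k$, which is (\ref{stop}).

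\medskip\noindent
\emph{The count.} Let $r=FP(k)$. Some signal ranks after $k$, so $r\le L\le\bar l$ and $k\le s+\bar l$. At least $r$ noise $p$-values are at most $p$, so $\mathcal E$ gives
\begin{equation}\label{noise}
FP(k)\le m_0p+x,
\end{equation}
the case $r=0$ being trivial. Substituting (\ref{stop}) and (\ref{noise}) into (\ref{identity}), we obtain
\[
FN(k)\le(s-\hat s)(1-p)+\sqrt k+x\le(s-\hat s)_++\sqrt{s+\bar l}+x.\qquad\square
\]

\subsection{Proof of Theorem \ref{thm:main}}

Condition (\ref{cond:dep}) implies (\ref{cond:marg}), and $\alpha_m\le1$ for large $m$. Take $x=2\sqrt{\bar l\log\bar l}$. By (\ref{cond:L}), both $\bar l$ and $s$ tend to infinity, and $\sqrt{s+\bar l}+x\le\epsilon s/2$ for large $m$. For such $m$, Proposition \ref{prop:finite} gives
\begin{equation}\label{final}
SMR^{\epsilon}(k^*)\le P(s-\hat s>\epsilon s/2)+P(L>\bar l)+c_1/\bar l.
\end{equation}
The first term tends to zero by consistency, the second equals zero, and the third tends to zero. \hfill$\square$

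\subsection{Proof of Corollary \ref{cor:weak}}

With the same $x$, the hypotheses give $\sqrt{s+\bar l}+x\le\epsilon_ms/2$ for large $m$. Thus (\ref{final}) holds with $\epsilon=\epsilon_m$, and its three terms tend to zero by assumption. \hfill$\square$

\end{document}
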